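\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\Find}{\textsc{Find}}
\newcommand{\Shift}{\textsc{Shift}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Quantum $k$ nearest neighbors from logarithmically many\\ copies of the test state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum $k$ nearest neighbors algorithm of Basheer, Afham and Goyal selects, out of $M$ train states, the $k$ with the largest fidelity to a test state. At precision $\epsilon$ it makes $O(\sqrt{kM}/\epsilon)$ calls to both the test circuit and the train circuit. We show that the test circuit can be replaced by $O(\epsilon^{-2}\log(M/\epsilon)\log^3(1/\epsilon))$ copies of the test state, for every $k$ and every dimension, while the train circuit is still called only $\tO(\sqrt{kM}/\epsilon)$ times as a black box. For $k\le M/2$, both counts are optimal up to logarithmic factors. The difficulty is that many searches must share the same few copies, which each search disturbs. We store the copies in a chain of registers, each repaired by comparison with the next, and prove that the disturbance decays geometrically along the chain. As an application, all $M$ fidelities can be estimated from the same number of copies with $\tO(M/\epsilon)$ calls.
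\end{abstract}

\section{Introduction}

Learning from quantum data involves two different costs. One is the computation performed by the learner. The other is the number of times the data must be produced, which can dominate when the state comes from an experiment or from another party. Such a source usually cannot be run backwards.

The $k$ nearest neighbors ($k$NN) rule~\cite{CH} labels a test state by a vote among the $k$ most similar of $M$ labeled train states. Basheer, Afham and Goyal~\cite{BAG} gave a quantum version for pure states, with fidelity as the similarity. They run $k$ maxima finding~\cite{DHHM} on fidelities computed by phase estimation. This takes $O(\sqrt{kM}/\epsilon)$ calls to a circuit $\W$ for the train states, and as many calls to a circuit $\V$ for the test state and to its inverse.

In this article we remove $\V$. Our algorithm receives $O(\epsilon^{-2}\log(M/\epsilon)\log^3(1/\epsilon))$ copies of the test state and makes $\tO(\sqrt{kM}/\epsilon)$ calls to $\W$. At fixed precision, the number of uses of the test state thus falls from $O(\sqrt{kM})$ to $O(\log M)$. We also prove that $\Omega(\epsilon^{-2}\log M)$ copies and $\Omega(\sqrt{kM}/\epsilon)$ calls are necessary for $k\le M/2$, each even if the other resource is free.

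Earlier work falls into three groups. The first minimizes calls to circuits~\cite{WKS,BAG}. Gao, Ji and Wang~\cite{GJW} obtain $\tO(\sqrt{kM}/\epsilon)$ calls while accounting for the randomness of the estimates, and Bae~\cite{Bae} removes the logarithmic overhead for $k=1$. Applied to $k$NN, these algorithms call $\V$ and $\V^\dagger$ in every search iteration.

The second group minimizes copies. Classical shadows~\cite{HKP} give all $M$ fidelities from $O(\epsilon^{-2}\log M)$ copies, using classical descriptions of the train states. Shadow tomography~\cite{Aar} now has dimension-free polylogarithmic bounds for general observables~\cite{JHL,GPSTW}, including an algorithm with $O(\epsilon^{-2}\log^5M)$ copies and time polynomial in $M$~\cite{Li}. These methods process the whole list.

The third group is the closest to our result. Building on the fast quantum OR lemma~\cite{BKL}, van Apeldoorn and Gily\'en~\cite{vAG} give a two-phase minimum finding algorithm. It finds one nearest neighbor from $\tO(\epsilon^{-2})$ copies with $\sqrt M\,\mathrm{poly}(1/\epsilon,\log M)$ calls. Repeating it for each neighbor multiplies the number of copies by $k$. To our knowledge, no earlier algorithm attains the two optimal rates together.

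Our analysis borrows from Chen, O'Donnell, Pelecanos and Wright~\cite{COPW}. They measure disturbance by counting excitations, and show that a logistic threshold test adds excitations in proportion to its acceptance probability (see also~\cite{BO}). In their protocol, $k$ accepted tests cost a factor $\sqrt k$ in copies. The new ingredient here is a chain of registers with active repair, which avoids this factor and is compatible with the quadratic speedup of search. Checking one register against another is reminiscent of the reusable holdout~\cite{DFH}.

Section~\ref{sec:bg} fixes the model. Section~\ref{sec:alg} states the main theorem and gives the algorithm, and Section~\ref{sec:dot} adapts it to the dot product. Section~\ref{sec:comp} counts resources and states the lower bounds. Applications and open questions follow in Sections~\ref{sec:app} and~\ref{sec:con}. The longer proofs are in the appendices.

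\section{Background}\label{sec:bg}

\subsection{The $k$NN problem}
The test state $\psi$ and the train states $\phi_1,\dots,\phi_M$ are unit vectors in $\mathbb C^N$, and $F_j=|\ip{\phi_j}{\psi}|^2$. The train circuit satisfies $\W\ket j\ket0=\ket j\ket{\phi_j}$. A \emph{query} is one use of $\W$ or $\W^\dagger$, possibly controlled. We use the strong notion of approximation from~\cite{GJW}.

\begin{definition}
A set $S$ of $k$ indices is an \emph{$\epsilon$-neighborhood} if $F_i\ge F_j-\epsilon$ for all $i\in S$ and $j\notin S$.
\end{definition}

The notation $\tO$ hides powers of the logarithms of $M$, $1/\epsilon$ and the other stated parameters. It hides no dependence on $N$.

\subsection{Coherent states}
A \emph{register} is the bosonic Fock space over $\mathcal K=\mathbb C^N\oplus\mathbb C^N$. Its $m$-particle sector is the symmetric subspace of $\mathcal K^{\otimes m}$. The annihilation operator $a(u)$ is antilinear in $u\in\mathcal K$, and $[a(u),a(v)^\dagger]=\ip uv$. We write $X(u)=(a(u)+a(u)^\dagger)/2$. The \emph{displacement} by $v$ is $U=\exp(a(v)^\dagger-a(v))$, and it satisfies $U^\dagger a(u)U=a(u)+\ip uv$. Applied to the vacuum, it gives the coherent state with amplitude $v$.

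Averaging the coherent state with amplitude $e^{i\vartheta}v$ over $\vartheta$ gives a mixture of the states $(v/\|v\|)^{\otimes m}$, with $m$ Poisson of mean $\|v\|^2$~\cite{Mol}. Copies of a state therefore supply a coherent state with a random, unknown phase. The final algorithm uses a finite-dimensional truncation of Fock space.

\subsection{Quantum jumps}
Let $(J_\omega)$ be finitely many bounded \emph{jump operators}, and put $Z=\sum_\omega J_\omega^\dagger J_\omega$. For a state $\Psi$, let $\Psi_t=e^{-tZ/2}\Psi$. A \emph{wait} of length $t_*$ is the following measurement. Jump $\omega$ occurs at time $t\le t_*$ with probability density $\|J_\omega\Psi_t\|^2$. It ends the wait and leaves a state proportional to $J_\omega\Psi_t$. With the remaining probability $\|\Psi_{t_*}\|^2$ the wait is \emph{quiet} and leaves a state proportional to $\Psi_{t_*}$.

\section{Quantum $k$NN from copies using fidelity}\label{sec:alg}

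\begin{theorem}\label{thm:main}
Let $1\le k<M$ and $0<\epsilon\le1/2$. There is a quantum algorithm that outputs an $\epsilon$-neighborhood with probability at least $2/3$, using
\[
O\!\left(\frac{\log(M/\epsilon)\log^3(1/\epsilon)}{\epsilon^2}\right)\text{ copies of }\psi
\qquad\text{and}\qquad
\tO\!\left(\frac{\sqrt{kM}}{\epsilon}\right)\text{ queries}.
\]
The output $S$ satisfies the stronger condition $\sqrt{F_i}\ge\sqrt{F_j}-\epsilon/2$ for all $i\in S$, $j\notin S$.
\end{theorem}

\subsection{A summary of the algorithm}\label{sec:sum}
Put $z_j=\sqrt{F_j}$, $\eta=\epsilon/54$ and $\gamma=9\eta$. A \emph{search} of a set $B$ at threshold $\theta$ either returns some $j\in B$ with $z_j\ge\theta-\gamma$, or certifies that $z_j\le\theta+\gamma$ throughout $B$. Partition the indices into at most $2k$ blocks of size $O(M/k)$.

\begin{enumerate}
\item A \emph{sweep} at threshold $\theta$ visits the blocks in order. It repeatedly searches the unlisted part of the current block and lists the index returned, moving on when none is returned. It stops early if $k$ indices have been listed, in which case the list is \emph{full}. A sweep makes at most $3k$ searches.
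\item Assign an arbitrary full list to the threshold $0$ and the empty list to $\gamma\lceil1/\gamma\rceil$. By bisection, with $O(\log(1/\epsilon))$ sweeps, find a multiple $\theta$ of $\gamma$ whose list is full while the list at $\theta+\gamma$ is not.
\item Output the list at $\theta+\gamma$, completed to size $k$ from the list at $\theta$.
\end{enumerate}

Every selected index has $z_i\ge\theta-\gamma$, and every other index has $z_j\le\theta+2\gamma$. Since $3\gamma=\epsilon/2$ and $z_i+z_j\le2$, the output is as claimed. It remains to perform all the searches with one small supply of copies.

\subsection{On the search routine}\label{sec:routine}
Let $u_{j1}=\phi_j\oplus0$ and $u_{j2}=0\oplus\phi_j$. For $x\in\mathcal K$ define
\[
y_j(x)=\big(\re\ip{u_{j1}}x,\ \re\ip{u_{j2}}x\big)\in\mathbb R^2 .
\]
For $x_\vartheta=e^{i\vartheta}(\psi\oplus(-i\psi))$, the coordinates of $y_j(x_\vartheta)$ are the real and imaginary parts of $e^{i\vartheta}\ip{\phi_j}\psi$. Hence $|y_j(x_\vartheta)|=z_j$. A \emph{score} is one of the five functions $g(y)=|y|,\pm y_1,\pm y_2$.

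A \emph{session} with tolerance $\eta$ holds a target $x\in\mathcal K$ and serves adaptively chosen classical requests of two kinds.
\begin{itemize}
\item $\Find(B,g,\theta)$ returns either some $j\in B$ with $g(y_j(x))\ge\theta-\eta$, or ``none'', which asserts that $g(y_j(x))\le\theta+\eta$ for all $j\in B$.
\item $\Shift(j,c,\sigma)$, with $c\in\{1,2\}$ and $\sigma=\pm1$, replaces $x$ by $x+\sigma\eta u_{jc}$.
\end{itemize}
The caller must keep $\|x\|\le3$ as long as the replies are correct. A \emph{loaded} session starts at $x_\vartheta$ for a hidden uniform $\vartheta$. A \emph{blank} session starts at $x=0$.

\begin{proposition}\label{prop:session}
Let $T\ge2$ and $\eta\le1/2$. There is a session that serves up to $T$ requests with $|B|\le w$, all of them correctly with probability at least $9/10$, using
$\tO\big(T\sqrt w\,(\eta^{-1}+\sqrt T)\big)$ queries. A loaded session uses $O(\eta^{-2}\log(MT)\log^3T)$ copies of $\psi$, and a blank session uses none.
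\end{proposition}

The construction is in Section~\ref{sec:constr}, and the proof is in Appendices~\ref{app:damage}--\ref{app:sim}. For blank sessions, the failure probability can be lowered to $\delta$ at the price of tolerance $4\eta$ in \Find\ and a factor $\mathrm{polylog}(1/\delta)$ in queries (Appendix~\ref{app:amp}).

Let $K=\lceil\epsilon^{-2}\rceil$. If $k\le K$, one loaded session with score $|y|$ performs every search. If $k>K$, the term $\sqrt T$ would be too large, so we first learn classical substitutes for $\psi$ by matching pursuit~\cite{MZ}. Split the indices into $K$ groups of size at most $\lceil M/K\rceil$, and split each group evenly into at most $\lceil k/K\rceil$ blocks. Sweeps visit these blocks group by group.

\begin{enumerate}
\item \emph{Learning.} Open a loaded session and visit the groups in order. On the current group, call \Find\ at threshold $2\eta$ with each of the four scores $\sigma y_c$. If one of them returns $j$, call $\Shift(j,c,-\sigma)$ and begin this group again. If all four return ``none'', move to the next group.

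Each shift has $\sigma\re\ip{u_{jc}}x\ge\eta$, so it lowers $\|x\|^2$ by at least $\eta^2$. As $\|x_\vartheta\|^2=2$, there are at most $2/\eta^2$ shifts. The vector $h=x_\vartheta-x$ is always a known signed sum of vectors $\eta u_{jc}$, and $\|h\|\le2\sqrt2<3$. Let $h_a$ be its value on leaving group $a$. At that moment both coordinates of $y_j(x)$ have size at most $3\eta$ for every $j$ in the group. Hence
\begin{equation}\label{eq:sub}
\big||y_j(h_a)|-z_j\big|\le3\sqrt2\,\eta\le5\eta\qquad\text{for all $j$ in group $a$}.
\end{equation}

\item \emph{Searching.} Cut each sweep into batches of $K$ consecutive searches. For each batch open a new amplified blank session. Replay the recorded shifts in order, with opposite signs, and pause at the target $h_a$ to perform the searches that belong to group $a$. By~\eqref{eq:sub}, their tolerance is $4\eta+5\eta=\gamma$.
\end{enumerate}

\subsection{Constructing the search routine}\label{sec:constr}
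We describe an ideal session in Fock space. Appendix~\ref{app:sim} turns it into a circuit. Choose sufficiently large absolute constants $c_1,c_2,c_3$, in this order, and set
\begin{gather*}
L=t_*=\lceil c_1\log T\rceil,\qquad \beta=\big\lceil\sqrt{c_1\log(MT)}\big\rceil,\qquad \tau=4\beta,\qquad s=7L\tau/\eta,\\
\zeta=(MT)^{-c_2},\qquad \Gamma=\zeta^{-2},\qquad \Lambda=\big\lceil(\eta^{-2}+T)\log^{c_3}(MT/\eta)\big\rceil,\qquad \mu=\frac{2\ln\Gamma}{\Lambda}.
\end{gather*}
Let $\kappa(z)=1/(1+e^{-\beta z})$. Then $\kappa(-z)=1-\kappa(z)$ and $\kappa'=\beta\kappa(1-\kappa)$.

\begin{enumerate}
\item Prepare $L$ registers, each in the coherent state with amplitude $sx$. Let $a_\ell$ and $X_\ell$ act on register $\ell$. For fixed $j$, the $2L$ operators $X_\ell(u_{jc})$ commute. Define
\[
Y_j=\big(X_1(u_{j1}),X_1(u_{j2})\big),\qquad r_{j\ell c}=X_\ell(u_{jc})-X_{\ell+1}(u_{jc})\quad(1\le\ell<L).
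\]
Thus $Y_j/s$ is the reading of $y_j(x)$ in the first register, and $r_{j\ell c}$ is a disagreement between adjacent registers.

\item Define the \emph{repair} operators of level $\ell$ by
\[
U_{j\ell c\sigma}E_{j\ell c\sigma},\qquad E_{j\ell c\sigma}=\kappa(\sigma r_{j\ell c}-2\tau),
\]
where $U_{j\ell c\sigma}$ displaces each of the registers $1,\dots,\ell$ by $-\sigma\tau u_{jc}$. A repair detects a large disagreement and reduces it.

\item For a score $g$ and a threshold $\theta$, define the \emph{report} operators
\[
G_j=f(Y_j)\prod_{\ell<L}\prod_{c=1}^2\kappa(3\tau-r_{j\ell c})\,\kappa(3\tau+r_{j\ell c}).
\]
For a linear score, $f(y)=\kappa(g(y)-s\theta)$. For the score $|y|$ we may assume $\theta>0$, since otherwise any index is a correct reply, and we take $f(y)=\kappa(|y|-s\theta)+\kappa(-|y|-s\theta)$. In both cases $f$ is smooth and
\begin{equation}\label{eq:f}
0\le f\le1,\qquad|\nabla f|\le\beta f,\qquad\kappa(g-s\theta)\le f\le2\kappa(g-s\theta).
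\end{equation}
The product suppresses a report of $j$ when the registers disagree about $j$.

\item Let $\mathcal N$ be the total particle number. Define the \emph{guard} operator
\[
Q=\sqrt\Gamma\,\min\{1,e^{\mu(\mathcal N-\Lambda)}\}.
\]
Its purpose is to permit the truncation of Fock space.

\item To serve $\Find(B,g,\theta)$, perform a wait whose jumps are $Q$ and all repairs and reports with $j\in B$. After a repair, wait again. After the report $G_j$, return $j$. After a quiet wait, return ``none''.

\item To serve $\Shift(j,c,\sigma)$, perform a wait with two jumps: $Q$, and the displacement of every register by $s\sigma\eta u_{jc}$. The target is updated when the displacement occurs.

\item Give up if the guard jump occurs, if the wait for a \Shift\ is quiet, or if more than $201T$ waits would be needed.
\end{enumerate}

The reason this works is as follows. A jump adds $O(\beta^2)$ excitations to the nearby links of the chain, while a repair removes about $\tau^2=16\beta^2$ from its own link. The expected number of repairs therefore decays geometrically with the level, and the last register is almost never disturbed. Agreement along the chain passes its accuracy to the first register.

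\section{Quantum $k$NN using dot product}\label{sec:dot}
The quantity $\re\ip{\phi_j}\psi$ depends on the global phase of $\psi$, so copies do not determine it. Suppose, as in~\cite{BAG}, that a controlled circuit with $\V\ket0=\ket\psi$ is available. We can then prepare the truncated initial state of Appendix~\ref{app:sim} with $\vartheta=0$: create the superposition over particle numbers, and apply $\V$ to each occupied slot.

The first coordinate of $y_j(x_0)$ is $\re\ip{\phi_j}\psi$. Use that coordinate as the score in the sweeps, and start the bisection at $-\gamma\lceil1/\gamma\rceil$. The rest of the argument is unchanged. Theorem~\ref{thm:main} thus holds for ranking by dot product to precision $\epsilon$, with each copy replaced by one controlled call to $\V$. The inverse $\V^\dagger$ is not used.

\section{Complexity analysis}\label{sec:comp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
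Section~\ref{sec:sum} shows that the output is correct when all searches are. We stop any run that exceeds the budgets below, which can happen only after an error.

If $k\le K$, apply Proposition~\ref{prop:session} with $T=O(k\log(1/\epsilon))$ and $w=O(M/k)$. Then $\sqrt T=\tO(1/\epsilon)$ and $\log T=O(\log(1/\epsilon))$, which gives both bounds.

If $k>K$, the learning stage has $T=O(\epsilon^{-2})$ and $w=O(M\epsilon^2)$. It uses the stated number of copies and $\tO(\sqrt M/\epsilon^2)\le\tO(\sqrt{kM}/\epsilon)$ queries. The searching stage has $\tO(k\epsilon^2)$ batches. Each has $O(\epsilon^{-2})$ requests, including the replayed shifts, and costs $\tO(\epsilon^{-3}\sqrt{M/k})$ queries. The total is again $\tO(\sqrt{kM}/\epsilon)$. Choose $\delta$ so that the batches together fail with probability at most $1/10$. The algorithm then succeeds with probability at least $4/5$.
\end{proof}

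The following lower bounds are proved in Appendix~\ref{app:lower} by standard methods.

\begin{theorem}\label{thm:lower}
Let $k\le M/2$ and $\epsilon\le1/100$, and let the dimension be sufficiently large. Finding an $\epsilon$-neighborhood with probability $2/3$ requires, in the worst case,
\begin{enumerate}
\item[(a)] $\Omega(\epsilon^{-2}\log M)$ copies of $\psi$, even if the train states are known;
\item[(b)] $\Omega(\sqrt{kM}/\epsilon)$ queries, even if $\psi$ is known;
\item[(c)] $\Omega(\min\{k,\epsilon^{-2}\})$ calls to $\V$ and $\V^\dagger$, if these are supplied in place of copies.
\end{enumerate}
\end{theorem}

The copy count of Theorem~\ref{thm:main} is therefore within a factor $\mathrm{polylog}(1/\epsilon)$ of the optimum, and is optimal for fixed $\epsilon$. By (c), for $k\ge\epsilon^{-2}$ even an invertible test circuit would save only logarithmic factors.

Two qualifications apply to the comparison with~\cite{BAG}. The number of uses of the test state is smaller than theirs only when $kM$ exceeds $\epsilon^{-2}$ by polylogarithmic factors, although the test circuit is unnecessary in every regime. Also, we count copies and queries only. Our algorithm stores $\tO(\epsilon^{-2})$ systems of dimension $N$ at once, and we have not optimized its other gates or the logarithms in its query count.

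\section{Applications}\label{sec:app}

\subsection{Classifying states from an experiment}
If the $k$th and $(k+1)$st largest fidelities differ by more than $\epsilon$, the only $\epsilon$-neighborhood is the true set of nearest neighbors. A vote then gives exactly the $k$NN label. In this situation the entanglement classifier proposed in~\cite{BAG} can be run on a source that merely emits a pure state, and it keeps its quadratic speedup over the train set.

\subsection{Estimating all fidelities}
\begin{corollary}
With the number of copies in Theorem~\ref{thm:main} and $\tO(M/\epsilon)$ queries, one can estimate all of $F_1,\dots,F_M$ to within $\epsilon$ with probability at least $2/3$.
\end{corollary}
\begin{proof}
Use singleton blocks. For each $j$ in turn, bisection with $O(\log(1/\epsilon))$ searches confines $z_j$ to an interval of length $3\gamma=\epsilon/2$. Serve these searches as in Section~\ref{sec:routine}, and count as in Section~\ref{sec:comp} with $k=M$.
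\end{proof}
This nearly matches the copy count of classical shadows, for train states that are available only through a black box.

\section{Conclusion}\label{sec:con}
Up to logarithmic factors, fidelity-based $k$NN has no trade-off between copies of the test state and queries to the train states. A number of copies that does not depend on $k$ supports the whole search. Our construction uses the purity of the test state in an essential way, and we leave mixed test states open. It is also open whether $O(\epsilon^{-2}\log M)$ copies and $O(\sqrt{kM}/\epsilon)$ queries can be attained together with no further logarithms.

\appendix

\section{Block-encodings and polynomial approximation}\label{app:tools}
A block-encoding of $A$ with normalization $\alpha$ is a unitary that has $A/\alpha$ as a block. Normalizations multiply under products and add under linear combinations. We use three known results.

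\begin{theorem}[\cite{GSLW}]\label{thm:qsvt}
Let a Hermitian $A$ have a block-encoding with normalization $R$, and let $p$ be a polynomial of degree $q$ with $|p|\le1$ on $[-R,R]$. Then $O(q)$ uses give a block-encoding of $p(A)$ with normalization $O(1)$, and with normalization $1$ if $p$ is real and even. Moreover, if an operator within $\delta$ of an isometry has a block-encoding with normalization $\alpha\ge1$, then $O(\alpha)$ uses implement the isometry with error $O(\sqrt{\alpha\delta})$.
\end{theorem}

\begin{theorem}[\cite{LW}]\label{thm:lw}
Suppose that evolution under $H_0$ is free and that $H_1$ has a block-encoding with normalization $\alpha$. Then $e^{-it(H_0+H_1)}$ can be implemented to error $\delta$ with $O((1+\alpha|t|)\log((2+\alpha|t|)/\delta))$ uses of the block-encoding, whatever the norm of $H_0$.
\end{theorem}

\begin{theorem}[Bernstein; see {\cite[Ch.~8]{Tre}}]\label{thm:bern}
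Let $R,\bar\beta\ge1$, and let $\chi$ be analytic and $O(1)$ on the strip $|\mathrm{Im}\,z|\le1/\bar\beta$. Its Chebyshev series on $[-R,R]$, truncated at degree $O(R\bar\beta\log(R\bar\beta/\delta))$, has error at most $\delta$ on that interval.
\end{theorem}

\section{Disturbance along the chain}\label{app:damage}
We analyze the ideal session for fixed $\psi$ and $\vartheta$. We may assume that the caller stops at the first wrong reply, so that $\|x\|\le3$ throughout. The total waiting time is at most $\Theta=201Tt_*$. Put $\xi=e^{-\beta\tau}$ and $\nu=2M\Theta\xi^2$. By the choice of $c_1$, we may assume that $\nu$ is below any fixed inverse power of $MT$, and that $L\nu\le1$.

With $x$ the current target, define
\[
b_\ell(u)=a_\ell(u)-a_{\ell+1}(u)\quad(\ell<L),\qquad b_L(u)=a_L(u)-s\ip ux .
\]
For an orthonormal basis $\{v\}$ of $\mathcal K$, let
\[
D_\ell[\Phi,\Psi]=\sum_v\ip{b_\ell(v)\Phi}{b_\ell(v)\Psi},\qquad D_\ell[\Psi]=D_\ell[\Psi,\Psi]\ge0 .
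\]
All the $D_\ell$ vanish on the initial state. Let $n_0\le T$ be the expected number of reports, let $n_\ell$ be the expected number of repairs of level $\ell$, and let $n_L=0$.

\begin{lemma}\label{lem:damage}
We have $n_\ell\le2^{-\ell}T+\nu$ for all $\ell$, and $\E\sum_\ell D_\ell=O(\beta^2T)$ at the end of the session. If the session is stopped at any given time within any given wait, or at the end of that wait, then
\[
\E D_L\le\Delta:=4\beta^2n_{L-1}+24(\ln\Gamma)^2/\Lambda .
\]
\end{lemma}

\begin{proof}
The guard commutes with $\mathcal N$. Every other jump operator, and its adjoint, has bounded commutators with the $a_\ell(v)$. All of them are therefore bounded on the domain of $\mathcal N^{1/2}$ with its graph norm, which justifies the following calculations.

Since $\frac{d}{dt}D_\ell[\Psi_t]=-\re D_\ell[\Psi_t,Z\Psi_t]$, the expected change of $D_\ell$ in a wait is $\int\sum_\omega\delta_\ell(J_\omega)\,dt$, where
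\[
\delta_\ell(J)=D_\ell[J\Psi]-\re D_\ell[\Psi,J^\dagger J\Psi]\qquad\text{at }\Psi=\Psi_t .
\]
A \Shift\ jump contributes zero, because the registers and the target move together. We bound the other contributions, writing $\langle A\rangle=\ip\Psi{A\Psi}$.

\emph{Functions of quadratures.} Fix $j$, and let $\chi$ be a smooth real function of the variables $X_{\ell c}=X_\ell(u_{jc})$, bounded and with bounded gradient. Put $\nabla_{\ell c}=\partial/\partial X_{\ell c}-\partial/\partial X_{\ell+1,c}$, omitting the second term if $\ell=L$. For $b=b_\ell(v)$, the commutator $\chi_v=[b,\chi]=\frac12\sum_c\ip v{u_{jc}}\nabla_{\ell c}\chi$ commutes with $\chi$. From $b\chi=\chi b+\chi_v$ and $b\chi^2=\chi^2b+2\chi\chi_v$ we get
$\|b\chi\Psi\|^2-\re\ip{b\Psi}{b\chi^2\Psi}=\|\chi_v\Psi\|^2$.
Summing over $v$ gives a form of the IMS localization formula~\cite{CFKS},
\begin{equation}\label{eq:ims}
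\delta_\ell(\chi)=\tfrac14\sum_c\big\langle(\nabla_{\ell c}\chi)^2\big\rangle .
\end{equation}

Change variables to $Y_j$ and the $r_{j\ell c}$. Let $\partial_{\ell c}$ be the derivative in $r_{j\ell c}$ for $1\le\ell<L$. Let $\partial_{0c}$ be minus the derivative in the $c$th coordinate of $Y_j$, and let $\partial_{Lc}=\partial_{L+1,c}=0$. Then
$\nabla_{\ell c}=2\partial_{\ell c}-\partial_{\ell-1,c}-\partial_{\ell+1,c}$.
Define the rates
\[
R_0=\sum_{j\in B}\langle G_j^2\rangle,\qquad R_\ell=\sum_{j\in B,\,c,\,\sigma}\langle E_{j\ell c\sigma}^2\rangle\quad(1\le\ell<L),\qquad R_L=R_{L+1}=0 .
\]
The expected integral of $R_\ell$ over the session is $n_\ell$.

By~\eqref{eq:f}, $\sum_c(\partial_{0c}G_j)^2\le\beta^2G_j^2$. Also $\kappa'(3\tau-\rho)\le\beta\kappa(\rho-3\tau)\le\beta\kappa(\rho-2\tau)$, so
\[
|\partial_{\ell c}G_j|\le\beta\,(E_{j\ell c+}+E_{j\ell c-})\qquad(1\le\ell<L).
\]
Using~\eqref{eq:ims} and $(2p-p'-p'')^2\le6(p^2+p'^2+p''^2)$, we see that the reports contribute at most $3\beta^2(R_{\ell-1}+R_\ell+R_{\ell+1})$ to the change of $D_\ell$. Each $E$ depends on a single variable, and $\kappa'\le\beta\kappa$. So the sum of $\delta_\ell(E)$ over all the operators $E$ is at most $\beta^2(R_{\ell-1}+R_\ell+R_{\ell+1})$.

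\emph{The displacement in a repair.} A level-$\ell$ displacement changes $b_\ell$ and no other $b_m$. With $\rho=\sigma r_{j\ell c}$,
\[
\delta_\ell(UE)=\delta_\ell(E)+\big\langle E^2(\tau^2-2\tau\rho)\big\rangle .
\]
For $\rho\ge\tau$ we have $\tau^2-2\tau\rho\le-\tau^2$. For $\rho=\tau-z$ with $z\ge0$, the excess of $E^2(\tau^2-2\tau\rho)$ over $-\tau^2E^2$ is at most $2\tau z e^{-2\beta z}\xi^2\le2\xi^2$. Hence $E^2(\tau^2-2\tau\rho)\le-16\beta^2E^2+2\xi^2$. There are at most $4M$ repair operators at each level.

\emph{The guard.} For $\ell<L$ the form $D_\ell$ preserves particle number, so $\delta_\ell(Q)=0$. Let $\Psi^{(m)}$ be the $m$-particle component of $\Psi$, and let $Q_m$ be the value of $Q$ on it. Only the term $-s(a_L(x)+a_L(x)^\dagger)$ of $D_L$ changes particle number, and so
\[
\delta_L(Q)=s\sum_{m<\Lambda}(Q_{m+1}-Q_m)^2\,\re\ip{\Psi^{(m)}}{a_L(x)\Psi^{(m+1)}} .
\]
For large $c_3$ we have $\mu\le1$ and $s\le\sqrt\Lambda$. Then $(Q_{m+1}-Q_m)^2\le2\mu^2Q_mQ_{m+1}$, and $a_L(x)$ has norm at most $3\sqrt\Lambda$ on the sectors that occur. Thus
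\[
\delta_L(Q)\le6\mu^2\Lambda\,\langle Q^2\rangle=\frac{24(\ln\Gamma)^2}{\Lambda}\langle Q^2\rangle .
\]
The expected integral of $\langle Q^2\rangle$ is the probability of a guard jump, which is at most $1$.

\emph{Summation.} For $\ell=L$ the upper bounds above are nonnegative rates. Integrating them up to the stopping point gives $\E D_L\le\Delta$. For $1\le\ell<L$, at the end of the session,
\begin{equation}\label{eq:rec}
0\le\E D_\ell\le4\beta^2(n_{\ell-1}+n_\ell+n_{\ell+1})-16\beta^2n_\ell+4\nu .
\end{equation}
It follows that $3n_\ell\le n_{\ell-1}+n_{\ell+1}+\nu$. The numbers $d_\ell=n_\ell-2^{-\ell}T-\nu$ then satisfy $3d_\ell\le d_{\ell-1}+d_{\ell+1}$, with $d_0,d_L\le0$. They cannot have a positive maximum, which proves the bound on $n_\ell$. In particular $\sum_{\ell\ge1}n_\ell\le2T$. Summing~\eqref{eq:rec} and adding $\Delta$ gives $\E\sum_\ell D_\ell=O(\beta^2T)$.
\end{proof}

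\section{Correctness of the ideal session}\label{app:correct}
Let $\Pi_j$ project onto the event that $|X_L(u_{jc})-s\re\ip{u_{jc}}x|>\tau$ for some $c$. It commutes with $G_j$ and with every $E_{j\ell c\sigma}$ having the same $j$.

\begin{lemma}\label{lem:tail}
$\|\Pi_j\Psi\|^2\le4\cdot16^{-\beta^2}\|\Psi\|^2+D_L[\Psi]/\beta^2$.
\end{lemma}
\begin{proof}
Fix $c$, and put $b=b_L(u_{jc})$ and $q=2\beta^2$. Then $[b,b^\dagger]=1$, and the deviation in question is $A=(b+b^\dagger)/2$. Write $\Psi=\Psi'+\Psi''$, with $b^\dagger b<q$ on $\Psi'$ and $b^\dagger b\ge q$ on $\Psi''$. Then $\|\Psi''\|^2\le\|b\Psi\|^2/q$. On vectors with at most $m$ quanta, $A$ has norm at most $\sqrt{m+1}$. Hence $\|A^q\Psi'\|\le(2q)^{q/2}\|\Psi\|=(\tau/2)^q\|\Psi\|$. The event $|A|>\tau$ therefore has weight at most $2\cdot4^{-q}\|\Psi\|^2+2\|b\Psi\|^2/q$. Add the bounds for $c=1,2$.
\end{proof}

\begin{lemma}\label{lem:correct}
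The ideal session gives up or replies wrongly with probability at most $1/25$.
\end{lemma}
\begin{proof}
Put $p_0=4\cdot16^{-\beta^2}+\Delta/\beta^2$. By Lemma~\ref{lem:damage} and the choice of constants, each of $p_0$, $e^{-t_*/4}$ and $4Mt_*\xi^2$ is at most $10^{-5}/T$. We bound four kinds of failure by $1/100$ each.

\emph{Too many waits.} This requires at least $200T$ repairs, and the expected number is at most $2T$. Apply Markov's inequality.

\emph{A guard jump.} Let $p$ be its probability. Since $a_\ell(v)=\sum_{m\ge\ell}b_m(v)+s\ip vx$, Cauchy--Schwarz gives $\mathcal N\le2L^2(\sum_mD_m+9s^2)$ as quadratic forms. On $\mathcal N\le\Lambda/2$ we have $Q^2\le1/\Gamma$, so a guard jump into that subspace has total weight at most $\Theta/\Gamma$. At the end of the session, therefore,
\[
\tfrac\Lambda2\,(p-\Theta/\Gamma)\le\E\mathcal N=O\big(L^2(\beta^2T+s^2)\big).
\]
For large $c_2$ and $c_3$ this gives $p\le1/100$.

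For the remaining cases, fix $j$ and work in the joint spectrum of the $X_\ell(u_{jc})$. Outside the event $\Pi_j$, if all $|r_{j\ell c}|\le4\tau$, then $|Y_j-sy_j(x)|\le4\sqrt2L\tau\le s\eta-\tau$. Scores are $1$-Lipschitz and positively homogeneous, so in this region
\begin{equation}\label{eq:acc}
|g(Y_j)-s\,g(y_j(x))|\le s\eta-\tau .
\end{equation}

\emph{A wrong report.} Suppose that $g(y_j(x))<\theta-\eta$. Outside $\Pi_j$ there are two cases. If some $|r_{j\ell c}|>4\tau$, a factor of $G_j$ is at most $\xi$. Otherwise \eqref{eq:f} and~\eqref{eq:acc} give $f(Y_j)\le2\xi$. Hence
\[
\|G_j\Psi_t\|^2\le4\xi^2+\|\Pi_jG_j\Psi_t\|^2 .
\]
Sum over these $j$, integrate over the $i$th wait, and average over histories. The vectors $G_j\Psi_t$ are unnormalized states at the end of that wait. Lemmas~\ref{lem:damage} and~\ref{lem:tail} therefore bound the total by $4Mt_*\xi^2+p_0$. Now sum over $i\le201T$.

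\emph{A wrong quiet wait.} Consider the histories in which the $i$th wait serves a \Find\ for which some $j\in B$ has $g(y_j(x))>\theta+\eta$. Choose one such $j$ for each history. Outside $\Pi_j$ there are again two cases. If some $|r_{j\ell c}|\ge2\tau$, one of the $E_{j\ell c\sigma}$ is at least $1/2$. Otherwise~\eqref{eq:acc} gives $G_j\ge(1-\xi)^{4L}\ge1/2$. The other terms of $Z$ are positive, so $Z\ge(1-\Pi_j)/4$.

Let $P(t)$ be the probability of such a history followed by no jump up to time $t$. Since $\frac d{dt}\|\Psi_t\|^2=-\ip{\Psi_t}{Z\Psi_t}$, Lemmas~\ref{lem:damage} and~\ref{lem:tail} give $P'(t)\le-(P(t)-p_0)/4$. Thus $P(t_*)\le e^{-t_*/4}+p_0$. A wait that serves a \Shift\ has $Z\ge1$ and is quiet with probability at most $e^{-t_*}$. Sum over $i\le201T$.
\end{proof}

\section{Implementing the session with queries}\label{app:sim}
Let $P_m$ project onto $\mathcal N\le m$. The circuit works in the range of $P_{2\Lambda}$. It stores a particle counter and $2\Lambda$ slots, each with state space $\mathbb C^L\otimes\mathbb C^2\otimes\mathbb C^N$.

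\paragraph{The initial state.}
A blank session starts in the vacuum. In a loaded session the particle number is Poisson with mean $\bar n=2Ls^2$. We truncate it at $2\bar n\le\Lambda$. By Chebyshev's inequality, this changes the state by at most $\bar n^{-1/2}\le1/100$ in trace distance. Averaged over $\vartheta$, the truncated state is a known mixture of the states $(v\otimes\psi)^{\otimes m}$ with $m\le2\bar n$, where $v\in\mathbb C^L\otimes\mathbb C^2$ is a known unit vector. It is prepared from
\[
2\bar n=O(L^3\beta^2/\eta^2)=O(\eta^{-2}\log(MT)\log^3T)
\]
copies. No other step uses a copy.

\paragraph{The jump operators.}
Let $u$ be a unit vector of the form (known vector)$\,\otimes\,\phi_j$. On the $m$-particle sector, $a(u)$ acts as $\sqrt m\,\langle u|$ on the last occupied slot. Projecting onto the symmetric subspace needs no query. So $P_{2\Lambda}X(u)P_{2\Lambda}$ has a block-encoding with normalization $O(\sqrt\Lambda)$ that uses $O(1)$ queries, coherently in $j$.

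Each jump operator other than $Q$ is a product of at most $2L$ factors $\chi(A)$. Here $A$ is either $X(u)$ with $\|u\|\le\sqrt2$, or $X_1(u_{j1})\otimes\sigma_z+X_1(u_{j2})\otimes\sigma_x$, with Pauli matrices on an extra qubit. The latter squares to $|Y_j|^2\otimes1$ and realizes $f$ for the score $|y|$. Each $\chi$ is bounded by $1$ on the real line. It is analytic and $O(1)$ for $|\mathrm{Im}\,z|\le1/\bar\beta$, where $\bar\beta=7L^{3/2}\tau$ bounds both $\beta$ and the norm of every displacement vector. We treat $\kappa(3\tau-r)\kappa(3\tau+r)$ as one factor, so all but at most two factors are real and even.

Put $R=16\sqrt{2\Lambda+1}$. Theorem~\ref{thm:bern} and a slight rescaling give a polynomial $p$ of degree at most $q=\Theta(R\bar\beta\log(R\bar\beta/\zeta))=\tO(\sqrt\Lambda)$, with $|p|\le1$ and $|p-\chi|\le\zeta$ on $[-R,R]$. It is real and even when $\chi$ is. For large $c_3$ we have $4Lq\le\Lambda$. By the extremal growth of Chebyshev polynomials,
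\[
|p(z)-\chi(z)|\le\zeta+2(2|z|/R)^q\qquad\text{for all real }z .
\]
The operator $A$ changes the particle number by one, and $\|AP_{2\Lambda}\|\le R/8$. Let $\widehat A=P_{2\Lambda}AP_{2\Lambda}$. On the range of $P_{2\Lambda-q}$ we have $p(\widehat A)=p(A)$, and $A^q$ has norm at most $(R/8)^q$. Therefore
\[
\|(p(\widehat A)-\chi(A))P_{2\Lambda-q}\|\le\zeta+2\cdot4^{-q}\le2\zeta .
\]

Replace every factor of $J$ in this way, taking the $\ket0$ block of the extra qubit where there is one. The result is a contraction $\widehat J$ that preserves the range of $P_{2\Lambda}$ and changes the particle number by at most $2Lq$. Telescoping the products, and their adjoints, gives
\begin{equation}\label{eq:approx}
\|(J-\widehat J)P_\Lambda\|+\|(J^\dagger J-\widehat J^\dagger\widehat J)P_\Lambda\|=O(L\zeta).
\end{equation}
By Theorem~\ref{thm:qsvt}, $\widehat J$ has a block-encoding with normalization $O(1)$ that uses $O(Lq)$ queries. We leave the guard unchanged.

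\paragraph{The error of truncation.}
Let $C=\sum_\omega\ket\omega\otimes J_\omega$, so that $Z=C^\dagger C$. A wait is described by the isometry
\[
\mathcal U\Psi=\Psi_{t_*}\oplus(C\Psi_t)_{0\le t\le t_*},
\]
whose second component has the $L^2$ norm in $t$. Define $\widehat C$, $\widehat Z$, $\widehat\Psi_t$ and $\widehat{\mathcal U}$ from the $\widehat J$ in the same way. The difference $\Phi_t=\Psi_t-\widehat\Psi_t$ obeys
\[
\tfrac d{dt}\|\Phi_t\|^2=-\|\widehat C\Phi_t\|^2-\re\ip{\Phi_t}{(Z-\widehat Z)\Psi_t}.
\]
Also $C\Psi_t-\widehat C\widehat\Psi_t=(C-\widehat C)\Psi_t+\widehat C\Phi_t$. For a unit vector $\Psi$ we have $\|\Phi_t\|\le2$, and hence
\[
\|(\mathcal U-\widehat{\mathcal U})\Psi\|^2\le4\int_0^{t_*}\|(Z-\widehat Z)\Psi_t\|\,dt+2\int_0^{t_*}\|(C-\widehat C)\Psi_t\|^2dt .
\]
Since $Q^2\ge\Gamma(1-P_\Lambda)$ and $\int\|Q\Psi_t\|^2dt\le1$, we have $\int\|(1-P_\Lambda)\Psi_t\|^2dt\le\zeta^2$. The guard cancels from $Z-\widehat Z$ and $C-\widehat C$, and there are at most $4Lw$ other jumps, all contractions. Splitting $\Psi_t$ by $P_\Lambda$ and using~\eqref{eq:approx}, we obtain
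\begin{equation}\label{eq:iso}
\|\mathcal U-\widehat{\mathcal U}\|^2=O(ML^2t_*\zeta).
\end{equation}

\paragraph{The quadratic speedup.}
Let $H=\ket1\langle0|\otimes\widehat C+\ket0\langle1|\otimes\widehat C^\dagger$. Its guard part does not depend on $\W$. A uniform superposition over $\omega$ block-encodes the rest with normalization $O(\sqrt{Lw})$ and $O(Lq)$ queries. By Theorem~\ref{thm:lw}, $e^{-izH}$ costs $\tO(\sqrt{w\Lambda})$ queries for $|z|=\tO(1)$, to any accuracy polynomial in $\zeta$. This remains true when $z$ is held in a control register.

We now use Gaussian combinations of evolutions, as in~\cite{CS}. For a centered Gaussian $z$ of variance $t$,
\[
e^{-tH^2/2}=\E\,e^{-izH},\qquad\sqrt t\,He^{-tH^2/2}=\E\big[(iz/\sqrt t)\,e^{-izH}\big].
\]
Both combinations have total weight at most $1$. Applied to $\ket0\Psi$, they give $\ket0\widehat\Psi_t$ and $\sqrt t\,\ket1\widehat C\widehat\Psi_t$.

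Discard the times below $t_0=\zeta^6/(\Gamma+4LM)$, which changes $\widehat{\mathcal U}$ by at most $\zeta^3$. Prepare a label with amplitude proportional to $1$ on ``quiet'' and to $t^{-1/2}$ on $t\in[t_0,t_*]$, and apply the corresponding combination. This block-encodes $\widehat{\mathcal U}$ with normalization $\sqrt{1+\ln(t_*/t_0)}=\tO(1)$. Cutting the Gaussians off at $|z|=O(\sqrt{t\log(1/\zeta)})$ and placing $z$ and $t$ on fine finite grids adds error $O(\zeta^3)$. The grid size does not affect the number of queries. By Theorem~\ref{thm:qsvt}, we can thus apply $\widehat{\mathcal U}$ with error $O(\zeta)$ using $\tO(\sqrt{w\Lambda})$ queries. We measure which jump occurred, if any, and discard $t$.

\begin{proof}[Proof of Proposition~\ref{prop:session}]
There are at most $201T$ waits. For large $c_2$, the errors from~\eqref{eq:iso} and from the implementation add up to at most $1/100$. With the initial truncation and Lemma~\ref{lem:correct}, the failure probability is below $1/10$. The number of queries is $\tO(T\sqrt{w\Lambda})=\tO(T\sqrt w(\eta^{-1}+\sqrt T))$, and the copies were counted above.
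\end{proof}

\section{Amplifying blank sessions}\label{app:amp}
Run $n=O(\log(1/\delta))$ blank sessions on separate systems, each with a budget of $(n+1)T$ requests. Send each \Shift\ to all of them. For $\Find(B,g,\theta)$, ask all of them, and then submit each returned index $j$ to all of them as $\Find(\{j\},g,\theta-3\eta)$. Return an index confirmed by a majority if there is one, and ``none'' otherwise.

Suppose that a majority of the sessions never fail. Then a confirmed index has score at least $\theta-4\eta$. If some score exceeds $\theta+\eta$, a correct session proposes an index with score at least $\theta-\eta$, and every correct session confirms it. So the reply is correct with tolerance $4\eta$.

The failures need not be independent, because the requests are adaptive. Let $p_i$ be the supremum, over strategies for the remaining requests, of the probability that session $i$ fails, given its own history. Set $p_i=1$ once it has failed. Initially $p_i\le1/10$. Given all the histories, the sessions are in a product state. A request to session $i$ does not increase $p_i$ in expectation, and it leaves the other values unchanged. So $\prod_i(1+p_i)$ is a supermartingale. By Markov's inequality, at least half of the sessions fail with probability at most $(1.1/\sqrt2)^n\le\delta$.

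\section{Lower bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. In each construction the top $k$ fidelities exceed the others by more than $\epsilon$, so the correct output is unique.

\paragraph{(a)}
Let $M'=M-k+1>M/2$ and $d=\lceil16\ln M'\rceil$. By Hoeffding's inequality for random sign vectors, there are real unit vectors $v_1,\dots,v_{M'}$ in a $d$-dimensional space orthogonal to $\ket0$ with pairwise inner products at most $1/2$. Take as train states the vectors $(\ket0+v_j)/\sqrt2$ and $k-1$ copies of $\ket0$. With $\delta=10\epsilon$, the test state is one of $\psi_i=\sqrt{1-\delta^2}\ket0+\delta v_i$. The correct output consists of the copies of $\ket0$ and the index $i$, so it identifies $i$.

Since $\ip{\psi_i}{\psi_j}\ge1-2\delta^2$, this needs $n=\Omega(\delta^{-2})$ copies, which settles bounded $M$. In general, let $m=\lfloor100n\delta^2\rfloor$. Consider the symmetric vectors with at most $m$ factors orthogonal to $\ket0$. They form a subspace of dimension $\binom{m+d}{d}$. By Markov's inequality, each $\psi_i^{\otimes n}$ is within trace distance $1/10$ of a state in it. The average success probability is therefore at most $1/10+\binom{m+d}d/M'$. If $m/d$ is below a small absolute constant, then $\binom{m+d}d\le\sqrt{M'}$, and this bound is less than $2/3$ for $M'\ge4$. Hence $n=\Omega(d/\delta^2)$.

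\paragraph{(b)}
We use the adversary method~\cite{Amb}. Analogous bounds appear in~\cite{DHHM} for exact values and in~\cite{WYLC} for $k=1$. Let $\psi=\ket0$. For a $k$-set $A$, let $\W_A$ rotate a qubit by the angle $\pi/4-2\epsilon$ if $j\in A$, and by $\pi/4$ otherwise. The fidelity gap is $\frac12\sin4\epsilon>\epsilon$, so the algorithm must output $A$.

Let $\Psi_A$ be the purified state of the algorithm, and let $\alpha_{Aj}$ be the norm of its component that queries $j$. Let $\Sigma$ be the sum of $|\ip{\Psi_A}{\Psi_{A'}}|$ over unordered pairs of sets that differ by one exchange. Initially $\Sigma=\frac12k(M-k)\binom Mk$. At the end it is at most $2\sqrt2/3$ times this value.

One query changes a term by at most $2\epsilon\sum_{j\in A\triangle A'}\alpha_{Aj}\alpha_{A'j}$. For $j\in A\setminus A'$ use $2\alpha_{Aj}\alpha_{A'j}\le\rho\alpha_{Aj}^2+\rho^{-1}\alpha_{A'j}^2$, with $\rho=\sqrt{k/(M-k)}$. The square $\alpha_{Aj}^2$ then occurs $M-k$ times with weight $\rho$ if $j\in A$, and $k$ times with weight $\rho^{-1}$ otherwise. So a query changes $\Sigma$ by at most $\epsilon\sqrt{k(M-k)}\binom Mk$, and $\Omega(\sqrt{k(M-k)}/\epsilon)$ queries are needed.

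\paragraph{(c)}
Let $d=\min\{k,\lfloor1/(4\epsilon^2)\rfloor\}$. For $z\in\{0,1\}^d$ take
\[
\psi_z=\frac1{\sqrt2}\Big(\ket0+\frac1{\sqrt d}\sum_{i=1}^d(-1)^{z_i}\ket i\Big).
\]
A circuit for this state, or its inverse, needs one phase query to $z$. The train states are the $2d$ vectors $(\ket0\pm\ket i)/\sqrt2$, together with $k-d$ copies of $\ket0$ and $M-k-d$ copies of $\ket{d+1}$. Their fidelities are $(1\pm d^{-1/2})^2/4$, $1/2$ and $0$. The correct output selects the sign $(-1)^{z_i}$ for each $i$, and so it reveals $z$. Computing even the parity of $z$ takes at least $d/2$ queries~\cite{BBC}. \qed

\end{document}
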